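# A Stability Threshold for the Squared Multiplier Gradient Method under Inconsistent Constraints

Claude

*Autonomous unpublished manuscript*

## Introduction

Evtushenko [1] removes the sign restriction on Lagrange multipliers by squaring them, and applies gradient descent and ascent to the resulting Lagrangian. We ask what this method does when the constraints have no common solution.

We work in continuous time, with a $\mu$-strongly convex objective and linear inequalities. Let $\delta>0$ be the least attainable value of the largest violation. If $\mu>2\delta$, then from every start with nonzero multipliers the primal variable converges, and its limit is the best point with lexicographically least violations. If $\mu\le2\delta$, it grows at most like $e^{(\delta-\mu/2)t}$.

The threshold $2\delta$ is sharp for every inconsistent system: if the objective is a squared distance and $\mu<2\delta$, this growth exponent is attained from all starts outside a meagre set. For almost every inconsistent system we also find the exact threshold of local convergence, for any strongly convex $C^2$ objective.

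## §1. The problem and the method

Consider the problem

$$\text{minimize } F(x)\quad\text{subject to}\quad h_i(x)=a_i^Tx-b_i\le0,\quad i=1,\dots,m, \tag{1}$$

in Euclidean space $E_n$. Here $F$ is twice continuously differentiable, $F_{xx}\succeq\mu I$ with $\mu>0$, and all $a_i\ne0$. An equation may be entered as two inequalities. We assume that the constraints are inconsistent:

$$\delta=\min_x\max_i h_i(x)>0 .$$

The Lagrangian of [1] is $H(x,w)=F(x)+\sum w_i^2h_i(x)$. Its gradient method, numbered (4) there, is

$$\dot x=-F_x(x)-\sum_i w_i^2a_i,\qquad \dot w_i=2w_ih_i(x). \tag{2}$$

A multiplier that starts at zero stays there. By a *starting point* we therefore mean a pair $(x(0),w(0))$ with all $w_i(0)\neq0$.

**Definition.** Arrange the violations $h_i^+(x)=\max(h_i(x),0)$ in nonincreasing order. Let $X_*$ be the set of points at which this list is lexicographically smallest, and let $x_*$ minimize $F$ on $X_*$.

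We obtain $X_*$ by minimizing in turn the largest violation, the sum of the two largest, and so on. These are linear programs, so $X_*$ is a nonempty polyhedron. The function $\sum(h_i^+)^2$ is constant on $X_*$. Hence the vector $d=h^+(x)$ is also constant there, for otherwise the function would be smaller at a midpoint. Thus

$$X_*=\{x:\ h_i(x)=d_i\text{ if }d_i>0,\ \ h_i(x)\le0\text{ if }d_i=0\}.$$

Let $\delta=\delta_1>\dots>\delta_r$ be the distinct positive values of the $d_i$, and put $\delta_{r+1}=0$. We call $I_k=\{i:d_i=\delta_k\}$, $1\le k\le r$, the $k$-th *level*, and write

$$I_0=\{i:d_i=0\},\qquad G_k=I_1\cup\dots\cup I_k,\qquad Y_k=\operatorname{span}\{a_i:i\in G_k\}.$$

The orthogonal projector onto $Y_k$ is $P_k$. We put $G_0=\emptyset$ and $P_0=0$.

The theory in [1] is local and assumes a regular solution. Inconsistent problems have since been studied for the augmented Lagrangian method [2, 3, 4] and the primal-dual hybrid gradient method [5]. There the multipliers grow linearly, the violation is minimized in the least squares sense, and its size has no bearing on convergence.

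Lexicographic minimizers are classical [6, 7], and they are known to be the limits of exponential penalties [8, 9]. Our Lemma 1 is a variant of these facts. The main point of this paper is the threshold that decides whether method (2) reaches such a minimizer. We have not found it in the literature.

The following heuristic explains the threshold. The squared multipliers grow like $e^{4\delta t}$ and act as stiffening springs, so $x$ oscillates with frequency proportional to $e^{2\delta t}$. The ratio of energy to frequency is an adiabatic invariant [10]. Energy is therefore supplied at rate $2\delta$, while the objective removes it at rate $\mu$.

Our tools are standard: an entropy Lyapunov function, averaging [10], and the Hamiltonian form of multiplicative dynamics (compare [11]). We also use Gromov's nonsqueezing theorem [12].

## §2. Proofs of convergence and divergence

Below, $C$ denotes a positive constant. The symbol $\varepsilon$ denotes any quantity that is $O(e^{-\beta t})$ for some $\beta>0$. Both may change from line to line, and estimates are meant for large $t$.

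Put $\lambda_i=w_i^2$. The function $\mathcal E=\frac12|x-x_*|^2+\frac14\sum\lambda_i$ satisfies

$$\dot{\mathcal E}=-F_x(x)^T(x-x_*)+\sum\lambda_ih_i(x_*)\le C+4\delta\mathcal E .$$

So solutions of (2) exist for all $t\ge0$.

Given positive numbers $c=(c_1,\dots,c_m)$, define

$$\lambda_i(t,q)=c_i\exp\big(4a_i^Tq+4h_i(x_*)t\big),\qquad U(t,q)=\tfrac14\sum_i\lambda_i(t,q),$$

and consider

$$\dot q=x-x_*,\qquad \dot x=-F_x(x)-U_q(t,q). \tag{3}$$

A solution of (3) gives a solution of (2) with $w_i^2=\lambda_i(t,q(t))$. Every solution of (2) arises in this way, for any prescribed $q(0)$ and a suitable $c$. By the theorems of Fubini and Kuratowski–Ulam, a Borel set of starting points is null (meagre) provided that, for each $c$, the corresponding set of $(q(0),x(0))$ is null (meagre). We now fix $c$.

**Lemma 1.** *There are numbers $\nu_i\ge0$, $i\in I_0$, with $\nu_ih_i(x_*)=0$, and a smooth path $\tilde q(t)\in Y_r$, defined for large $t$, with the following properties. The path has a limit, and its distance to the limit and its first two derivatives are $\varepsilon$. If $\tilde\lambda_i=\lambda_i(t,\tilde q(t))$ for $i\notin I_0$ and $\tilde\lambda_i=\nu_i$ for $i\in I_0$, then*

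$$F_x(x_*)+\sum_i\tilde\lambda_ia_i=0. \tag{4}$$

**Proof.** The optimality conditions on $X_*$ give $\nu_i$ such that $g=F_x(x_*)+\sum_{I_0}\nu_ia_i$ lies in $Y_r$. Let $\Pi_k=P_k-P_{k-1}$, and let $Z_k$ be its range. Equation (4) is equivalent to the following system for $q\in Y_r$:

$$\sum_{l=k}^r e^{-4(\delta_k-\delta_l)t}\sum_{i\in I_l}c_ie^{4a_i^Tq}\,\Pi_ka_i+e^{-4\delta_kt}\,\Pi_kg=0,\qquad k=1,\dots,r.$$

Regard the decaying exponentials as parameters and set them to zero. The $k$-th equation then involves only $P_kq$. For given $P_{k-1}q$, it says that $\Pi_kq$ minimizes $\sum_{I_k}c_ie^{4a_i^Tq}$ over $Z_k$.

This minimum exists, because every nonzero $e\in Z_k$ has $a_i^Te>0$ for some $i\in I_k$. Indeed, otherwise $a_i^Te\le0$ throughout $I_k$, with at least one strict inequality. A short step from $x_*$ along $e$ would preserve the violations in $G_{k-1}$, create no new violation of size $\delta_k$ or more, and reduce the number equal to $\delta_k$. This contradicts $x_*\in X_*$.

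The limiting system can thus be solved successively for $k=1,\dots,r$. Its Jacobian is block triangular, with positive definite diagonal blocks. By the implicit function theorem the solution depends smoothly on the parameters, and the lemma follows. ∎

Fix a solution of (3). Constants may depend on it until the end of Theorem 1. Put

$$\tilde x=x_*+\dot{\tilde q},\qquad\eta=q-\tilde q,\qquad v=\dot\eta=x-\tilde x,$$

$$\Phi=F_x(x)-F_x(\tilde x),\qquad D=\Phi^Tv\ge\mu|v|^2 .$$

By (4),

$$\dot v=-\Phi-\sum_i(\lambda_i-\tilde\lambda_i)a_i+\varepsilon. \tag{5}$$

Define

$$K_i=\tfrac14\Big(\lambda_i-\tilde\lambda_i-\tilde\lambda_i\log\frac{\lambda_i}{\tilde\lambda_i}\Big),\qquad V=\tfrac12|v|^2+\sum_iK_i,\qquad S_k=v^TP_k\eta,$$

with $K_i=\lambda_i/4$ if $\tilde\lambda_i=0$. For $i\notin I_0$, put $u_i=4a_i^T\eta$ and $J_i=(\lambda_i-\tilde\lambda_i)a_i^T\eta$. Then

$$K_i=\tfrac14\tilde\lambda_i(e^{u_i}-1-u_i),\qquad J_i=\tfrac14\tilde\lambda_i(e^{u_i}-1)u_i .$$

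We use three elementary facts, the first of which also holds for $i\in I_0$:

$$|\lambda_i-\tilde\lambda_i|\le8K_i+\tilde\lambda_i,\qquad J_i\ge K_i,\qquad J_i=(2+O(u_i))K_i\ \text{ as }u_i\to0. \tag{6}$$

**Lemma 2.** *The following estimates hold:*

$$\dot V\le-D+4\sum_id_iK_i+\varepsilon(1+V), \tag{7}$$

$$\dot S_k\le|v|^2-\sum_{i\in G_k}J_i+C|P_k\eta|\Big(D+\sum_{i\notin G_k}K_i+e^{4\delta_{k+1}t}\Big),\qquad 0\le k\le r, \tag{8}$$

$$\min\big(|P_k\eta|,\,|P_k\eta|^2\big)\le Ce^{-4\delta_kt}\,V,\qquad 1\le k\le r. \tag{9}$$

**Proof.** Differentiation gives

$$\dot K_i=(\lambda_i-\tilde\lambda_i)a_i^Tv+\begin{cases}4h_i(\tilde x)K_i,& i\notin I_0,\\ \lambda_ih_i(x_*)+(\lambda_i-\nu_i)a_i^T\dot{\tilde q},& i\in I_0.\end{cases}$$

In $\dot V$, the first terms cancel against the sum in (5). Now (7) follows from (6), since $h_i(\tilde x)=d_i+\varepsilon$ for $i\notin I_0$ and $h_i(x_*)\le0$ for $i\in I_0$.

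For a unit vector $e$, monotonicity of $F_x$ between $x$ and $\tilde x+e$ gives $\Phi^Te\le D+C(1+|v|)$. Hence $|\Phi|\le C(1+D)$. Insert (5) in $\dot S_k=|P_kv|^2+\dot v^TP_k\eta$. An index $i\in G_k$ contributes $-J_i$. The other indices are estimated by (6), since they have $\tilde\lambda_i\le Ce^{4\delta_{k+1}t}$. This proves (8).

Finally, $e^u-1-u\ge C^{-1}\min(|u|,u^2)$. For $i\in G_k$ we have $\tilde\lambda_i\ge C^{-1}e^{4\delta_kt}$, and $\max_{G_k}|u_i|\ge C^{-1}|P_k\eta|$. This proves (9). ∎

**Definition.** The index $k$ is *settled* if $P_k\eta=\varepsilon$. The index $0$ is always settled.

Put $\theta=2\delta-\mu$ and $\gamma=\delta+\mu/2$, so that

$$2(\gamma-\mu)=4\delta-2\gamma=\theta .$$

**Lemma 3.** *Suppose that $k$ is settled. Then $V=O(e^{\beta t})$ with $\beta=\max(\theta,4\delta_{k+1})$. If moreover $k<r$ and $4\delta_{k+1}>\theta$, then $k+1$ is settled.*

**Proof.** Let $W=V+\gamma S_k$. By (9), $|S_k|\le\varepsilon V$, so $W=(1+\varepsilon)V$. By (6), $J_i=(2+\varepsilon)K_i$ for $i\in G_k$. Therefore (7) and (8) give

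$$\dot W\le-(1-\varepsilon)D+\gamma|v|^2+\theta\sum_{i\in G_k}K_i+4\sum_{i\notin G_k}d_iK_i+\varepsilon\big(V+e^{4\delta_{k+1}t}\big). \tag{10}$$

The first two terms are at most $\frac\theta2|v|^2+\varepsilon V$. Thus $\dot W\le(\beta+\varepsilon)W+\varepsilon e^{\beta t}$, and Gronwall's inequality proves the first assertion.

Now let $k<r$ and $4\delta_{k+1}>\theta$. The first assertion and (9) show that $P_{k+1}\eta$ is bounded and that $|S_{k+1}|\le\varepsilon V$. For a small constant $\tau>0$, consider

$$W'=W+\tau S_{k+1}=(1+\varepsilon)V .$$

By (8) and $J_i\ge K_i$, the derivative of $W'$ is at most the right side of (10) plus

$$\tau|v|^2-\tau\sum_{i\in I_{k+1}}K_i+C\tau\Big(D+\sum_{i\notin G_{k+1}}K_i+e^{4\delta_{k+2}t}\Big),$$

where $C$ does not depend on $\tau$. For small $\tau$ the total coefficient of $D$ stays negative, so we may replace $D$ by $\mu|v|^2$. Up to $\varepsilon$, the parts of $V$ then have coefficients at most

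- $\theta+C\tau$ for $\frac12|v|^2$ and for $K_i$ with $i\in G_k$;
- $4\delta_{k+1}-\tau$ for $K_i$ with $i\in I_{k+1}$;
- $4\delta_{k+2}+C\tau$ for the remaining $K_i$.

For small $\tau$, all these numbers are less than $4\delta_{k+1}$. The free terms also grow with an exponent less than $4\delta_{k+1}$. Hence $V=O(e^{\beta't})$ for some $\beta'<4\delta_{k+1}$, and (9) shows that $k+1$ is settled. ∎

**Theorem 1.** *For every starting point of (2) the following hold.*

1. *If $\mu>2\delta$, then $x(t)\to x_*$. Moreover, $w_i(t)e^{-2d_it}$ has a finite nonzero limit if $d_i>0$, and $w_i(t)$ is bounded if $d_i=0$.*
2. *If $\mu\le2\delta$, then $|x(t)-x_*|=O\big(e^{(\delta-\mu/2)t}\big)$.*
3. *If $Y_1=E_n$, then $t^{-1}\int_0^tx(s)\,ds=x_*+O(1/t)$, whatever the value of $\mu$.*

**Proof.** By Lemma 3 and induction, every $k\le r$ with $4\delta_k>\theta$ is settled. This always includes $k=1$. If $Y_1=E_n$, it follows that $q(t)$ converges, which proves assertion 3.

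Let $\theta\ge0$. Lemma 3, applied to the last such $k$, gives $V=O(e^{\theta t})$. This proves assertion 2. By (9) it also gives

$$|P_1\eta|=O\big(e^{(\theta/2-2\delta)t}\big). \tag{11}$$

Let $\theta<0$. Then $r$ is settled and $V$ is bounded, which proves the statements about $w$. Put $V_+=\frac12|v|^2+\sum_{G_r}K_i$. For $k=r$, inequality (10) gives $\dot W\le\theta V_++\varepsilon$, so $V_+$ is integrable. Since $V$ is bounded, (5) and the formula for $\dot K_i$ give $\dot V_+\le C$. A nonnegative integrable function whose derivative is bounded above tends to zero. Hence $v\to0$ and $x(t)\to x_*$. ∎

To prove sharpness we use Gromov's theorem [12] in the following form. Suppose that a ball of radius $R$ in $E_{2n}$, with canonical coordinates $(q,y)$, is embedded symplectically. If the projection of its image on the plane $(q_1,y_1)$ lies in a rectangle, then the rectangle has area at least $\pi R^2$.

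**Theorem 2.** *Let $F(x)=\frac\mu2|x-x^0|^2$, and let the inconsistent system in (1) be arbitrary.*

1. *If $\mu<2\delta$, then for all starting points outside a meagre set*
$$\limsup_{t\to\infty}\ t^{-1}\log|x(t)-x_*|=\delta-\mu/2 .$$
2. *If $\mu\le2\delta$ and $Y_1=E_n$, then for almost all starting points*
$$0<\limsup_{t\to\infty}\ e^{-(\delta-\mu/2)t}\,|x(t)-x_*|<\infty .$$

**Proof.** The upper bounds are in Theorem 1. Put $y=e^{\mu t}(x-x_*)$. In the variables $(q,y)$, system (3) has the Hamiltonian

$$\tfrac12e^{-\mu t}|y|^2+e^{\mu t}\big(U(t,q)+F_x(x_*)^Tq\big).$$

So the map from time $0$ to time $t$ is a symplectic embedding. Choose orthonormal coordinates whose first axis lies in $Y_1$.

Suppose that the upper limit in assertion 1 is less than $\theta/2$. By (11), there are a rational $\beta<\theta/2$ and an integer $T$ such that

$$|y_1(t)|\le e^{(\beta+\mu)t},\qquad|q_1(t)-\tilde q_1(t)|\le Te^{(\theta/2-2\delta)t}\qquad\text{for all }t\ge T.$$

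For fixed $\beta$ and $T$, these conditions define a closed set of initial values. At time $t$ its projection lies in a rectangle of area $4Te^{(\beta-\theta/2)t}$, which tends to zero. By Gromov's theorem the set contains no ball. A countable union of such sets is meagre, and assertion 1 follows.

For assertion 2, let $A_T$ be the set of initial values for which $x-x_*=o(e^{\theta t/2})$ and $|q-\tilde q|\le Te^{(\theta/2-2\delta)t}$ for $t\ge T$. By (11), the sets $A_T$ cover all exceptional initial values. Fix $s>0$. Then $A_T$ is the increasing union, over $T'$, of its subsets on which

$$|y(t)|\le s\,e^{(\theta/2+\mu)t}\qquad\text{for }t\ge T'.$$

The flow preserves volume and $\theta+\mu-2\delta=0$, so each subset has volume at most $(4Ts)^n$. Since $s$ is arbitrary, $A_T$ is null. ∎

For other objectives, only the curvature along the directions of oscillation matters locally.

**Definition.** The inconsistent system is *regular* if $I_1$ has $n+1$ elements, $Y_1=E_n$, and the matrix

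$$N=\sum_{i\in I_1}\sigma_ia_ia_i^T$$

has distinct eigenvalues. Here $\sigma_i>0$ and $\sum_{I_1}\sigma_ia_i=0$.

Such $\sigma_i$ exist by the limiting equation for $k=1$ in Lemma 1. Under the first two conditions they are unique up to a common factor.

Almost every inconsistent system is regular. If any $n$ of the $a_i$ are independent, the relation $\sum\sigma_ia_i=0$ forces $|I_1|\ge n+1$ and $Y_1=E_n$. If any $n+2$ of the vectors $(a_i,1,b_i)$ are independent, then $|I_1|\le n+1$.

It remains to check the eigenvalues. Taking signed minors for the $\sigma_i$ makes the discriminant of $N$ a polynomial in the $a_i$. To see that it is nonzero, take the coordinate vectors multiplied by distinct $s_j>0$, together with $-\mathbf 1=-(1,\dots,1)$. Then $N$ is proportional to $\operatorname{diag}(s)+\mathbf 1\mathbf 1^T$, whose eigenvalues are distinct.

For a regular system, let $e_1,\dots,e_n$ be unit eigenvectors of $N$, and put

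$$Q=F_{xx}(x_*),\qquad\kappa_j=e_j^TQe_j,\qquad\kappa=\min_j\kappa_j\ge\mu .$$

The matrix $e^{-4\delta t}U_{qq}$ will turn out to approach a multiple of $N$. Precisely, the argument of Lemma 1 gives a path $\hat q(t)$ with

$$U_q(t,\hat q)+F_x(x_*)=0 .$$

It has the same limit and the same decay properties as $\tilde q$. Furthermore,

$$U_{qq}(t,\hat q)=e^{4\delta t}M(t),\qquad M=M_\infty+\varepsilon,\qquad\dot M=\varepsilon,$$

where $M_\infty$ is a positive multiple of $N$. For a path $\zeta(t)$, write

$$\mathcal L\zeta=\ddot\zeta+Q\dot\zeta+e^{4\delta t}M\zeta,\qquad\|\zeta\|=|\dot\zeta|+e^{2\delta t}|\zeta| .$$

In the rest of this section, estimates with $C$, $O$ and $\varepsilon$ depend only on $c$, and are locally uniform in $c$.

**Lemma 4.** *For a regular system and large $t$, there is a real-linear isomorphism $(\zeta,\dot\zeta)\mapsto z\in\mathbb C^n$, depending on $t$, with $C^{-1}\|\zeta\|\le|z|\le C\|\zeta\|$. Along every $C^2$ path,*

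$$\dot z_j=\big(\mathrm i\omega_j(t)+\delta-\tfrac12\kappa_j\big)z_j+O(|\mathcal L\zeta|)+\varepsilon|z|, \tag{12}$$

*where the $\omega_j(t)$ are real.*

**Proof.** The matrix $e^{4\delta t}M$ has simple eigenvalues $\omega_j^2$. Its unit eigenvectors satisfy $e_j(t)=e_j+\varepsilon$ and $\dot e_j(t)=\varepsilon$. The numbers $e^{-2\delta t}\omega_j$ have distinct positive limits, and $\dot\omega_j/\omega_j=2\delta+\varepsilon$.

First put $z_j=e_j(t)^T(\dot\zeta+\mathrm i\omega_j\zeta)$. With $Q_{jl}=e_j^TQe_l$, differentiation gives

$$\dot z_j=\mathrm i\omega_jz_j+\delta(z_j-\bar z_j)-\tfrac12\sum_lQ_{jl}(z_l+\bar z_l)+O(|\mathcal L\zeta|)+\varepsilon|z| .$$

Remove each term $\alpha z_l$ with $l\ne j$ by adding $\alpha z_l/(\mathrm i\omega_j-\mathrm i\omega_l)$ to $z_j$. Remove each term $\alpha\bar z_l$ by adding $\alpha\bar z_l/(\mathrm i\omega_j+\mathrm i\omega_l)$. The added coefficients and their derivatives are $O(e^{-2\delta t})$. Hence the new variables satisfy (12). ∎

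**Theorem 3.** *Suppose that the system is regular.*

1. *If $\kappa>2\delta$, then $x(t)\to x_*$ for a nonempty open set of starting points.*
2. *If $\kappa<2\delta$, then for almost every starting point $x(t)$ has no limit.*

**Proof.** The third derivatives of $U$ are $O(e^{4\delta t})$ for bounded $q$, and $F_{xx}$ is continuous. So for each $s>0$ there is $\rho>0$ with the following property. If $t$ is large and two solutions $q,q'$ of (3) satisfy $\|q-\hat q\|\le\rho$ and $\|q'-\hat q\|\le\rho$ at time $t$, then

$$|\mathcal L(q-\hat q)|\le s\|q-\hat q\|+\varepsilon,\qquad|\mathcal L(q-q')|\le s\|q-q'\|. \tag{13}$$

Let $\kappa>2\delta$, and apply Lemma 4 to $\zeta=q-\hat q$. For small $s$, relations (12) and (13) give

$$\frac d{dt}|z|^2\le-\tfrac12(\kappa-2\delta)|z|^2+\varepsilon|z|$$

as long as $\|\zeta\|\le\rho$. If $|z|$ is small at a large time $T$, it therefore stays small and tends to zero. The estimates are locally uniform in $c$, so the corresponding states $(x(T),w(T))$ contain an open set. Since (2) is autonomous, these states can be taken as starting points. This proves assertion 1.

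Let $\kappa<2\delta$. We first show that convergence of $x(t)$ implies $\|\zeta\|\to0$ for $\zeta=q-\hat q$. The index $1$ is settled, so $\zeta\to0$. Hence the limit of $x(t)$ must be $x_*$, and $\dot\zeta\to0$. By (3),

$$\ddot\zeta=-e^{4\delta t}(M_\infty+o(1))\zeta+o(1).$$

Integrate over $[t,\,t+e^{-2\delta t}]$. On this interval $\zeta$ changes by $o(e^{-2\delta t})$ and $\dot\zeta$ by $o(1)$. We obtain $(M_\infty+o(1))\,e^{2\delta t}\zeta(t)=o(1)$, so $\|\zeta\|\to0$.

Now choose $\beta$ with $0<\beta<\delta-\kappa/2$ such that $\beta>\delta-\kappa_j/2$ whenever $\kappa_j>\kappa$. Define

$$\Psi(z)=\sum_{\kappa_j=\kappa}|z_j|^2-\sum_{\kappa_j>\kappa}|z_j|^2 .$$

Take $s$ small and $T$ large. Let $B_T$ be the closed set of states $(q(T),x(T))$ for which $\|q-\hat q\|\le\rho$ at all $t\ge T$. Apply Lemma 4 to the difference of two solutions from $B_T$. By (12) and (13),

$$\dot\Psi-2\beta\Psi\ge2\sum_j\big|\delta-\tfrac12\kappa_j-\beta\big|\,|z_j|^2-(Cs+\varepsilon)|z|^2\ge0 .$$

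Since $z$ is bounded, we must have $\Psi\le0$ at time $T$. Fix a direction on which $\Psi>0$ at time $T$. Each line in that direction meets $B_T$ at most once, so $B_T$ is null.

The map from time $0$ to time $T$ is a $C^1$ diffeomorphism onto its image, so the preimage of $B_T$ is null as well. Every solution with convergent $x(t)$ passes through $B_T$ for all large integers $T$. This proves assertion 2. ∎

## §3. Examples

**Two opposite constraints.** Let $n=1$, $F=\mu x^2/2$ and $h_{1,2}=\delta\pm x$. For $c=(1,1)$, system (3) becomes

$$\ddot q+\mu\dot q+2e^{4\delta t}\sinh4q=0 .$$

By Theorems 1 and 2, $x(t)\to0$ from every start if $\mu>2\delta$. For almost every start, $x(t)$ is bounded but has no limit if $\mu=2\delta$, and is unbounded if $\mu<2\delta$. Its time average tends to zero in all three cases.

**Two levels.** Let $n=2$ and

$$h_1=1+x_1,\qquad h_2=1-x_1,\qquad h_3=\tfrac12+x_2,\qquad h_4=\tfrac12-2x_2 .$$

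The largest violation is minimal on the segment $x_1=0$, $-\frac14\le x_2\le\frac12$. The sum of squared violations is minimal at $(0,\frac1{10})$. For every objective with $\mu>2$, method (2) converges to $x_*=(0,0)$.

**Orientation of the objective.** Let $n=2$ and

$$h_1=\delta+x_1,\qquad h_2=\delta+x_2,\qquad h_3=\delta-x_1-x_2 .$$

This system is regular, with $e_{1,2}=(1,\pm1)/\sqrt2$. Take $F=\frac12(\mu x_1^2+Lx_2^2)$ with $\mu<2\delta<(\mu+L)/2$. Then $\kappa=(\mu+L)/2$, and $x(t)$ converges from an open set of starts. Rotating the objective through $45^\circ$ gives $\kappa=\mu$, and then $x(t)$ converges from almost no start.

The condition $\mu>2\delta$ can always be arranged in advance. Multiplying $F$ by a positive constant does not move $x_*$, and $\delta\le\max_ih_i(x(0))$.

## §4. A generalization

Nonlinear constraints may be added, provided that they are compatible with $X_*$.

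**Theorem 4.** *Add finitely many convex $C^2$ constraints $h_i(x)\le0$ to problem (1) and to $H$. Let $\delta$ and $X_*$ still be those of the linear system. Suppose that a point $x_*$ minimizes $F$ over $X_*$ subject to the new constraints and satisfies the Kuhn–Tucker conditions. Then Theorem 1 holds for the gradient method of the enlarged $H$, with this $x_*$ and with $d_i=0$ for the new indices.*

**Proof.** Put the new indices in $I_0$. By convexity, the bound on $\dot{\mathcal E}$ is unchanged. The formula $\lambda_i=\lambda_i(t,q)$ is needed only for $i\notin I_0$, and Lemma 1 holds with $a_i=\nabla h_i(x_*)$ for the new indices.

In (5), a new index contributes $-\lambda_i\nabla h_i(x)+\nu_i\nabla h_i(\tilde x)$, up to $\varepsilon$. Put

$$b_i^*=h_i(\tilde x)-h_i(x)+\nabla h_i(x)^Tv\ge0 .$$

By convexity, the contribution of this index to $\dot V$ is at most

$$-\lambda_ib_i^*+(\lambda_i-\nu_i)h_i(\tilde x)\le-\lambda_ib_i^*+\varepsilon(1+V).$$

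The gradient inequality between $x$ and $\tilde x+e$, for unit vectors $e$, gives $|\nabla h_i(x)|\le C+b_i^*$. So Lemma 2 holds with $D$ replaced by $D+\sum\lambda_ib_i^*$, the sum being over the new indices. The proofs of Lemma 3 and Theorem 1 then apply unchanged. ∎

We have not treated the finite difference versions of (2), nonlinear constraints that remain violated at $x_*$, or the borderline $\kappa=2\delta$ in Theorem 3. We also do not know whether the time average of $x(t)$ always tends to $x_*$ when $\mu\le2\delta$ and $Y_1\ne E_n$.

## References

[1] Evtushenko, Y. Generalized Lagrange Multiplier Technique for Nonlinear Programming. IIASA Working Paper WP-74-071, 1974.

[2] Chiche, A. and J. Ch. Gilbert. How the augmented Lagrangian algorithm can deal with an infeasible convex quadratic optimization problem. J. Convex Anal., 2016, Vol. 23, 425–459.

[3] Dai, Y.-H. and L. Zhang. The augmented Lagrangian method can approximately solve convex optimization with least constraint violation. arXiv:2111.06194.

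[4] Andrews, R., J. Carpentier and A. Taylor. Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms. arXiv:2506.22428.

[5] Applegate, D., M. Díaz, H. Lu and M. Lubin. Infeasibility detection with primal-dual hybrid gradient for large-scale linear programming. arXiv:2102.04592.

[6] Rice, J. R. Tchebycheff approximation in a compact metric space. Bull. Amer. Math. Soc., 1962, Vol. 68, 405–410.

[7] Kohlberg, E. On the nucleolus of a characteristic function game. SIAM J. Appl. Math., 1971, Vol. 20, 62–66.

[8] Cominetti, R. and J. San Martín. Asymptotic analysis of the exponential penalty trajectory in linear programming. Math. Programming, 1994, Vol. 67, 169–187.

[9] Abernethy, J., R. E. Schapire and U. Syed. Lexicographic optimization: algorithms and stability. arXiv:2405.01387.

[10] Arnold, V. I. Mathematical Methods of Classical Mechanics, 2nd ed. Springer, New York, 1989.

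[11] Hofbauer, J. Evolutionary dynamics for bimatrix games: a Hamiltonian system? J. Math. Biol., 1996, Vol. 34, 675–688.

[12] Gromov, M. Pseudo holomorphic curves in symplectic manifolds. Invent. Math., 1985, Vol. 82, 307–347.
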